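\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for\\ Event-Triggered Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Event-triggered gossip saves communication in distributed learning by letting a node stay silent until its model has drifted past a threshold. Zhai \emph{et al.} recently stated an ergodic convergence bound for this method under nonconvex objectives, with a proof in fifteen steps. We give an analysis in three short steps. Stale messages and node disagreement are merged into a single error, whose norm over the whole run satisfies one linear inequality. The bound as originally printed is false, because a factor of the stepsize is lost at the end of its derivation. We prove it with two exponents of the stepsize corrected and all constants unchanged, and we show by two-node examples that both corrections are forced. Our result also implies the bound to which the original derivation leads, and it allows larger stepsizes.
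\end{abstract}

\section{Introduction}
This section recalls the convergence theorem that we reprove, reviews the available proof techniques, and summarizes our results.

\subsection{Motivation and Challenges}
In decentralized stochastic gradient descent (SGD), every node averages its model with those of its neighbors and takes a local gradient step~\cite{lian}. In the event-triggered version of Zhai, Yuan, Ni, Wang, Zhang, and Li~\cite{zhai}, a node transmits only when its model has moved far enough from the last copy it sent. Their main result \cite[Theorem~1]{zhai} bounds the time-averaged squared gradient norm for an arbitrary sequence of thresholds.

The difficulty is a feedback loop. Stale messages drive the nodes apart, this disagreement distorts the gradients, and the distorted gradients cause further disagreement. The proof in \cite{zhai} follows the loop through every node and every pair of rounds. The theorem, however, concerns only an average over the run, so it is natural to ask whether the loop can be closed once, at the level of that average.

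\subsection{Related Work}
The closest earlier arguments fall into three groups.

\paragraph*{Unrolled Recursions}
Lian \emph{et al.}~\cite{lian} expand the disagreement in powers of the mixing matrix and estimate the resulting double sums. The proof in \cite{zhai}, which is the only earlier one we know for this theorem, follows that method with an added triggering error. EventGraD~\cite{ghosh} has a bound of similar shape for a different event-triggered update. Further event-triggered methods, with thresholds tied to the stepsize, are analyzed in \cite{george,singh}.

\paragraph*{Per-Round Consensus Inequalities}
The shortest route we know for decentralized SGD without triggering pairs a descent lemma with a recursive inequality for the squared disagreement; see Koloskova \emph{et al.}~\cite{koloskova} and Le Bars \emph{et al.}~\cite{lebars}. One applies Young's inequality with a parameter tuned to the spectral gap, splits the gradient term, absorbs part of it into the contraction, and then sums the recursion. Takezawa \emph{et al.}~\cite{takezawa} sharpen the noise term by using the whole spectrum, a refinement we do not pursue.

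\paragraph*{Inexact Gradients and Small Gain}
Our ingredients come from this group. The view of the network average as an inexact gradient method appears in \cite{yuan}. Our descent step is the biased-SGD calculation of Ajalloeian and Stich~\cite{ajalloeian}. Closing a loop of inequalities between norms of sequences is the small-gain principle of control theory, and arguments of this kind were used for deterministic gradient tracking in \cite{xu,nedic}. What we add is a choice of error and norm for which the stochastic, event-triggered loop becomes a single scalar inequality. No result of these papers is assumed below.

\subsection{Contributions}
The results of this paper are as follows.
\begin{itemize}
\item \textit{A three-step proof:} We define one error, apply the descent inequality, and bound the error in terms of itself. The proof has no matrix powers, geometric sums, Lyapunov function, or parameter to tune. It never estimates the disagreement in an individual round.
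\item \textit{A stronger bound:} The admissible range of stepsizes is $9\sqrt n$ times as large as in \cite{zhai}, where $n$ is the number of nodes, and the factors $n$ and $n^2$ disappear from the error terms.
\item \textit{A necessary correction:} The inequality printed in \cite{zhai} fails for small stepsizes. We prove it after changing two exponents, and show that the new exponents are optimal. The $\mathcal O(T^{-1/2})$ rate asserted in \cite{zhai} for thresholds of order $1/t$ remains true, and we prove it as well.
\end{itemize}

Sections~II and~III fix the model and the algorithm. Section~IV states the results, Section~V gives the counterexamples, and Section~VI concludes. The main proof is in Appendix~\ref{app:main}.

\textit{Notation:} The Euclidean, spectral, and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_F$. We write $\mathbf 1$ for the all-one vector, $\mathbf I$ for the identity, and $\J=\frac1n\mathbf 1\mathbf 1^\top$. The matrix with columns $\mathbf a_1,\dots,\mathbf a_n$ is $[\mathbf a_i]_i$.

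\section{System Model}
We use the model of \cite{zhai}. There are $n$ nodes on a connected undirected graph, and node $i$ has the loss $f_i(\x)=\E_{\xi\sim\mathcal D_i}[\ell(\x;\xi)]$ for $\x\in\mathbb R^d$. The common objective is
\[
f(\x)\triangleq\frac1n\sum_{i=1}^n f_i(\x),\qquad f^*\triangleq\inf_{\x}f(\x)>-\infty .
\]
Models are combined through a mixing matrix $\W\in\mathbb R^{n\times n}$, with $\W_{ji}=0$ unless $j=i$ or $j$ is a neighbor of $i$.

\section{Event-Triggered Framework}
This section restates Algorithm~1 of \cite{zhai} and puts it in matrix form.

\subsection{Event-Triggered Gossip}
Fix a stepsize $\eta>0$ and thresholds $\tau_0,\dots,\tau_{T-1}\ge0$. Node $i$ holds a model $\x_{i,t}$, and its neighbors store its latest broadcast $\hat\x_{i,t}$. Initially $\x_{i,0}=\hat\x_{i,-1}=\x_0$ for all $i$. Round $t$ begins with the trigger test
\[
\hat\x_{i,t}=\begin{cases}
\x_{i,t},&\text{if }\|\x_{i,t}-\hat\x_{i,t-1}\|\ge\tau_t,\\
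\hat\x_{i,t-1},&\text{otherwise.}
\end{cases}
\]
Each node then draws a fresh independent sample $\xi_{i,t}\sim\mathcal D_i$, computes $\mathbf g_{i,t}=\nabla\ell(\x_{i,t};\xi_{i,t})$, and sets
\[
\x_{i,t+1}=\W_{ii}\x_{i,t}+\sum_{j\ne i}\W_{ji}\hat\x_{j,t}-\eta\,\mathbf g_{i,t}.
\]

\subsection{Obsolescence Error and One-Round Update}
Let $\mathbf v_{i,t}=\sum_{j\ne i}\W_{ji}(\hat\x_{j,t}-\x_{j,t})$. With $\mathbf X_t=[\x_{i,t}]_i$, $\mathbf G_t=[\mathbf g_{i,t}]_i$, and $\mathbf V_t=[\mathbf v_{i,t}]_i$, one round reads
\begin{equation}\label{eq:update}
\mathbf X_{t+1}=\mathbf X_t\W-\eta\mathbf G_t+\mathbf V_t .
\end{equation}
The test guarantees $\|\hat\x_{j,t}-\x_{j,t}\|\le\tau_t$. Under Assumption~\ref{as:mix} below, the weights are nonnegative and sum to one, so
\begin{equation}\label{eq:stale}
\|\mathbf v_{i,t}\|\le\tau_t .
\end{equation}
Both $\mathbf X_t$ and $\mathbf V_t$ are determined by the samples drawn before round $t$. We write $\E_t$ for expectation given those samples.

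\section{Convergence Analysis}
We list the assumptions, state the convergence bound and its relation to \cite{zhai}, and then specialize it to several threshold schedules.

\subsection{Assumptions for Convergence Analysis}
The assumptions are those of \cite{zhai}.

\begin{assumption}[Mixing Weights]\label{as:mix}
$\W$ is nonnegative, symmetric, and doubly stochastic, with $\delta\triangleq\|\W-\J\|_2^2<1$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{as:var}
For all $i$, $t$, and $\x$, we have $\E_t\mathbf g_{i,t}=\nabla f_i(\x_{i,t})$ and
\begin{gather*}
\E_t\|\mathbf g_{i,t}-\nabla f_i(\x_{i,t})\|^2\le\alpha^2,\\
\frac1n\sum_{j=1}^n\|\nabla f_j(\x)-\nabla f(\x)\|^2\le\beta^2 .
\end{gather*}
\end{assumption}

\subsection{Ergodic Convergence Result}
Let $\xb_t=\mathbf X_t\mathbf 1/n$ be the average model, and define
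\begin{gather*}
S_T\triangleq\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\xb_t)\|^2,\qquad
\bar\tau\triangleq\Big(\frac1T\sum_{t=0}^{T-1}\tau_t^2\Big)^{1/2},\\
F\triangleq f(\x_0)-f^*,\qquad \gamma\triangleq1-\sqrt\delta,\qquad \theta\triangleq\frac{\eta L}{\gamma}.
\end{gather*}
The stability constants of \cite{zhai} are then
\[
\Gamma=1-27n\theta^2,\qquad \Delta=\frac12-\frac{27n\theta^2}{\Gamma}.
\]
Theorem~1 of \cite{zhai} asserts that $\Gamma,\Delta>0$ implies
\begin{align}
S_T\le{}&\frac{F}{\eta\Delta T}
+\frac{\eta L^2}{\Gamma\Delta}\Big(\frac{3n^2\alpha^2}{1-\delta}+\frac{27\eta^2n\beta^2}{\gamma^2}\Big)\notag\\
&+\frac{\eta\alpha^2}{n\Delta}+\frac{9\eta L^2n\bar\tau^2}{\gamma^2\Gamma\Delta}+\frac{\bar\tau^2}{\eta\Delta}.\label{eq:printed}
\end{align}
Section~V shows that \eqref{eq:printed} is false in general. Step~15 of the proof in \cite{zhai} estimates $\eta\Delta T S_T$, and in passing to \eqref{eq:printed} only the first term is divided by $\eta$. Carrying out the division gives instead\footnote{The last display of that step has $3n^2\alpha^2$ where the preceding ones have $3\eta^2n\alpha^2$. We follow the preceding ones. Appendix~\ref{app:main} covers both readings.}
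\begin{align}
S_T\le{}&\frac{F}{\eta\Delta T}
+\frac{\eta^2L^2}{\Gamma\Delta}\Big(\frac{3n\alpha^2}{1-\delta}+\frac{27n\beta^2}{\gamma^2}\Big)\notag\\
&+\frac{\alpha^2}{n\Delta}+\frac{9L^2n\bar\tau^2}{\gamma^2\Gamma\Delta}+\frac{\bar\tau^2}{\eta^2\Delta}.\label{eq:derived}
\end{align}
This repair concedes too much, since the term $\alpha^2/(n\Delta)$ does not vanish as $\eta\to0$. The next theorem, proved in Appendix~\ref{app:main}, yields both \eqref{eq:derived} and a repair that keeps the noise terms of \eqref{eq:printed}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:mix}--\ref{as:var} hold. If $\theta<1$, then
\begin{equation}\label{eq:main}
S_T\le\frac{2F}{\eta T}+\frac{\eta L\alpha^2}{n}
+\bigg(\frac{\bar\tau/\eta+\theta\beta+\theta\sqrt\gamma\,\alpha}{1-\theta}\bigg)^{2}.
\end{equation}
In particular, if $\Gamma,\Delta>0$, then \eqref{eq:derived} holds, and so does
\begin{align}
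S_T\le{}&\frac{F}{\eta\Delta T}
+\frac{\eta L^2}{\Gamma\Delta}\Big(\frac{3n^2\alpha^2}{1-\delta}+\frac{27\eta n\beta^2}{\gamma^2}\Big)\notag\\
&+\frac{\eta\alpha^2}{n\Delta}+\frac{9\eta L^2n\bar\tau^2}{\gamma^2\Gamma\Delta}+\frac{\bar\tau^2}{\eta^2\Delta}.\label{eq:corrected}
\end{align}
\end{theorem}

Inequality~\eqref{eq:corrected} differs from \eqref{eq:printed} only by a factor $1/\eta$ in the $\beta^2$ term and in the last term. Section~V shows that neither exponent can be improved. It also follows that \eqref{eq:printed} is valid exactly as printed whenever $\eta\ge1$ or $\beta=\bar\tau=0$.

\subsection{Triggering Threshold Discussion}
We revisit the three regimes treated in \cite{zhai}. For a fixed problem and network, and $\theta\le1/2$, the bound \eqref{eq:main} gives
\begin{equation}\label{eq:order}
S_T=\mathcal O\Big(\frac1{\eta T}+\eta+\frac{\bar\tau^2}{\eta^2}\Big).
\end{equation}

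\textbf{Case A (full communication, $\tau_t\equiv0$).}
The choice $\eta=\Theta(T^{-1/2})$ gives $S_T=\mathcal O(T^{-1/2})$, the rate of centralized SGD~\cite{ghadimi}.

\textbf{Case B (constant threshold, $\tau_t\equiv\tau>0$).}
A residual $\mathcal O(\eta+\tau^2/\eta^2)$ remains as $T\to\infty$. For small $\tau$, the choice $\eta=\Theta(\tau^{2/3})$ makes it $\mathcal O(\tau^{2/3})$.

\textbf{Case C (decaying threshold).}
For $\tau_t=\tau_0/\sqrt{t+1}$, optimizing \eqref{eq:order} gives $\mathcal O((\log T/T)^{1/3})$. The rate $\mathcal O(\sqrt{\log T/T})$ asserted in \cite{zhai}, with $\eta=\Theta(\sqrt{\log T/T})$, is refuted in Section~\ref{sec:stall}. By \eqref{eq:order}, it becomes true once these thresholds are multiplied by $\sqrt\eta$.

For $\tau_t=\tau_0/(t+1)$, the rate asserted in \cite{zhai} needs no such change. Appendix~\ref{app:decay} obtains it by starting our argument at round $\lceil1/\eta\rceil$.

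\begin{proposition}\label{prop:decay}
Under Assumptions~\ref{as:mix}--\ref{as:var}, if $\tau_t=\tau_0/(t+1)$ and $\eta=\Theta(T^{-1/2})$, then $S_T=\mathcal O(T^{-1/2})$ as $T\to\infty$.
\end{proposition}

\section{Counterexamples}
This section shows that each of the two corrections in \eqref{eq:corrected} is needed. Both examples have $n=2$, $d=1$, $\W=\J$, exact gradients, and $f(x)=x^2/2$. Thus $\gamma=1$ and $\alpha=0$. We take $\eta\le0.01$, which ensures $\Gamma,\Delta>0$ in both.

\subsection{Impact of the Trigger Threshold}\label{sec:stall}
Let $f_1=f_2=f$, $x_0=1$, and $\tau_t\equiv2\eta$, so that $L=1$ and $\beta=0$. Until a broadcast occurs, both nodes follow
\[
x_{t+1}=\tfrac12+\big(\tfrac12-\eta\big)x_t .
\]
This map preserves the interval $[(1+2\eta)^{-1},1]$, on which $|x-1|<2\eta$. Hence no node ever broadcasts, and $S_T\ge(1+2\eta)^{-2}$ for every $T$.

For $\eta=0.01$ and $T=1000$, the left side of \eqref{eq:printed} exceeds $0.96$, while its right side is below $0.19$. Since $\bar\tau^2=4\eta^2$, letting $T\to\infty$ shows that the coefficient of $\bar\tau^2$ must be at least of order $\eta^{-2}$.

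With $\tau_t=\tau_0/\sqrt{t+1}$, the same argument applies as long as $\tau_t\ge2\eta$, that is, for $\lfloor\tau_0^2/(4\eta^2)\rfloor$ rounds. For $\eta=\Theta(\sqrt{\log T/T})$, it follows that $S_T$ is at least of order $1/\log T$.

\subsection{Impact of Data Heterogeneity}
Let $x_0=0$, $\tau_t\equiv0$, and $h(x)=\min\{|x+1|,2\}$, and take
\[
f_1'(x)=x+h(x),\qquad f_2'(x)=x-h(x).
\]
Then $L=\beta=2$ and $F=0$. On $[-1,1]$ we have $f_1'(x)=2x+1$ and $f_2'(x)=-1$. While both models lie in this interval, $\mathbf z_t=(x_{1,t},\,x_{2,t}-2\eta)^\top$ satisfies
\[
\mathbf z_{t+1}=\big(\J-\operatorname{diag}(2\eta,0)\big)\mathbf z_t .
\]
This matrix is symmetric. Its characteristic polynomial $\lambda^2-(1-2\eta)\lambda-\eta$ is negative at $0$ and positive at $\pm1$, so its norm is less than one. By induction $\|\mathbf z_t\|\le\|\mathbf z_0\|=2\eta$, the models stay in $[-4\eta,4\eta]$, and $\mathbf z_t\to\mathbf 0$.

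Therefore $\bar x_t\to\eta$ and $S_T\to\eta^2$, so the coefficient of $\beta^2$ must be at least of order $\eta^2$. The right side of \eqref{eq:printed} is $864\eta^3/(\Gamma\Delta)$, which is below $0.18\eta^2$ for $\eta=10^{-4}$.

\section{Conclusions}
We derived the ergodic bound for event-triggered gossip from a descent inequality and one linear inequality for an error measured over the whole run. The result contains the theorem of \cite{zhai} with two unavoidable corrections. The trigger rule enters only through \eqref{eq:stale}, so Theorem~\ref{thm:main} applies to any communication error of that size that is fixed before the current samples are drawn.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We measure a sequence of random $d\times n$ matrices $\mathbf Z_t$ by its $L^2$ norm over nodes, rounds, and samples,
\[
\tn{\mathbf Z}\triangleq\Big(\frac1{nT}\sum_{t=0}^{T-1}\E\|\mathbf Z_t\|_F^2\Big)^{1/2}.
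\]
All second moments below are finite, by induction on $t$ from \eqref{eq:update}, \eqref{eq:stale}, and Assumptions~\ref{as:smooth} and~\ref{as:var}.

\textbf{Step 1}: One error term.
Let $\mathbf Y_t=\mathbf X_t(\mathbf I-\J)=[\x_{i,t}-\xb_t]_i$ be the disagreement, and put
\begin{gather*}
\mathbf H_t=[\nabla f_i(\xb_t)]_i,\qquad
\mathbf N_t=[\mathbf g_{i,t}-\nabla f_i(\x_{i,t})]_i,\\
\mathbf R_t=\mathbf V_t-\eta\,[\nabla f_i(\x_{i,t})-\nabla f_i(\xb_t)]_i .
\end{gather*}
Then \eqref{eq:update} becomes
\begin{equation}\label{eq:split}
\mathbf X_{t+1}=\mathbf X_t\W-\eta\mathbf H_t+\mathbf R_t-\eta\mathbf N_t .
\end{equation}
Here $\E_t\mathbf N_t=\mathbf 0$, and the other terms on the right are determined before round $t$. Write $r=\tn{\mathbf R}$ and $y=\tn{\mathbf Y}$. By \eqref{eq:stale} and Assumption~\ref{as:smooth},
\begin{equation}\label{eq:r}
r\le\bar\tau+\eta Ly=\bar\tau+\theta\gamma y .
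\end{equation}

\textbf{Step 2}: Descent of the average.
Let $\bar{\mathbf r}_t$ and $\bar{\mathbf n}_t$ be the averages of the columns of $\mathbf R_t$ and $\mathbf N_t$. Multiplying \eqref{eq:split} by $\mathbf 1/n$ gives $\xb_{t+1}=\xb_t+\mathbf s_t-\eta\bar{\mathbf n}_t$, where $\mathbf s_t=\bar{\mathbf r}_t-\eta\nabla f(\xb_t)$. Independence gives $\E_t\|\bar{\mathbf n}_t\|^2\le\alpha^2/n$. Since $f$ is $L$-smooth and $\eta L=\theta\gamma\le1$,
\begin{align*}
&2\eta\big(\E_tf(\xb_{t+1})-f(\xb_t)\big)\\
&\quad\le2\eta\langle\nabla f(\xb_t),\mathbf s_t\rangle+\|\mathbf s_t\|^2+\eta^3L\alpha^2/n\\
&\quad=\|\bar{\mathbf r}_t\|^2-\eta^2\|\nabla f(\xb_t)\|^2+\eta^3L\alpha^2/n .
\end{align*}
Take expectations, average over $t$, and use $\|\bar{\mathbf r}_t\|^2\le\|\mathbf R_t\|_F^2/n$ to get
\begin{equation}\label{eq:descent}
S_T\le\frac{2F}{\eta T}+\frac{\eta L\alpha^2}{n}+\frac{r^2}{\eta^2}.
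\end{equation}

\textbf{Step 3}: Bounding $r$ by itself.
Multiplying \eqref{eq:split} by the orthogonal projection $\mathbf I-\J$ gives
\[
\mathbf Y_{t+1}=\mathbf Y_t(\W-\J)+(\mathbf R_t-\eta\mathbf H_t-\eta\mathbf N_t)(\mathbf I-\J).
\]
Apply $\tn{\cdot}$ to both sides. The left side has norm at least $y$, because $\mathbf Y_0=\mathbf 0$. On the right, the noise term is orthogonal in $L^2$ to the rest, $\|\W-\J\|_2=1-\gamma$, and $\tn{\mathbf H(\mathbf I-\J)}\le\beta$. The triangle inequality and convexity of the square give
\begin{align}
y^2&\le\big((1-\gamma)y+r+\eta\beta\big)^2+\eta^2\alpha^2\notag\\
&\le(1-\gamma)y^2+(r+\eta\beta)^2/\gamma+\eta^2\alpha^2 .\label{eq:y}
\end{align}
Thus $\gamma y\le r+\eta\beta+\eta\sqrt\gamma\,\alpha$, and \eqref{eq:r} becomes
\begin{equation}\label{eq:loop}
r\le\bar\tau+\theta\big(r+\eta\beta+\eta\sqrt\gamma\,\alpha\big).
\end{equation}
Solving for $r$ and substituting in \eqref{eq:descent} proves \eqref{eq:main}.

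\smallskip
\textit{Comparison of constants.}
The conditions $\Gamma,\Delta>0$ are equivalent to $81n\theta^2<1$. They give $\theta<1/9$, $\Gamma\le1$, and $\Delta\le1/2$. By Cauchy--Schwarz, $(a+b+c)^2\le\frac32(a^2+4b^2+4c^2)$. As $\frac32(\frac98)^2<2$, the bound \eqref{eq:main} implies
\[
S_T\le\frac{2F}{\eta T}+8\theta^2\beta^2+\frac{2\bar\tau^2}{\eta^2}+\kappa\alpha^2,
\quad \kappa=\eta L\Big(\frac1n+8\theta\Big).
\]
The first three terms are at most $F/(\eta\Delta T)$, $27n\theta^2\beta^2/(\Gamma\Delta)$, and $\bar\tau^2/(\eta^2\Delta)$, which occur in both \eqref{eq:derived} and \eqref{eq:corrected}. By the arithmetic--geometric mean inequality,
\[
\kappa\le2\eta L\le\min\Big\{n\eta^2L^2+\frac1n,\ \eta nL^2+\frac\eta n\Big\}.
\]
These two quantities are at most the coefficients of $\alpha^2$ in \eqref{eq:derived} and \eqref{eq:corrected}, respectively.\footnote{Also $\kappa\le\theta/n+8\theta^2\le1/n$. Hence $\alpha^2/(n\Delta)$ alone covers the noise in \eqref{eq:derived}, whichever way its other $\alpha^2$ term is read.}\hfill$\blacksquare$

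\section{Proof of Proposition~\ref{prop:decay}}\label{app:decay}
Implied constants do not depend on $T$. Let $m=\lceil1/\eta\rceil$, and take $T$ so large that $\theta\le1/2$ and $m\le T/2$.

\textbf{Step 1}: The first $m$ rounds.
Let $M_t=\max_{i,\,s\le t}\|\x_{i,s}-\x_0\|$ and $B=\max_i\|\nabla f_i(\x_0)\|$. Mixing forms a convex combination of current and past models, so
\[
M_{t+1}\le(1+\eta L)M_t+\eta\big(B+\|\mathbf N_t\|_F\big).
\]
Since $M_0=0$, the triangle inequality in $L^2$ yields
\[
(\E M_m^2)^{1/2}\le m\eta(1+\eta L)^m(B+\sqrt n\,\alpha)=\mathcal O(1).
\]
Hence $\E\|\mathbf Y_m\|_F^2=\mathcal O(1)$. By smoothness, $\E f(\xb_m)-f^*$ and $\max_{t\le m}\E\|\nabla f(\xb_t)\|^2$ are $\mathcal O(1)$ too. These rounds therefore contribute $\mathcal O(m/T)=\mathcal O(\eta)$ to $S_T$.

\textbf{Step 2}: The remaining rounds.
Repeat Steps~1--3 of Appendix~\ref{app:main} with all averages taken over $m\le t<T$. The gap $F$ becomes $\E f(\xb_m)-f^*=\mathcal O(1)$, and the mean squared threshold is at most $\tau_0^2/(m(T-m))=\mathcal O(\eta^3)$. The initial disagreement adds $\E\|\mathbf Y_m\|_F^2/(n(T-m))=\mathcal O(\eta^2)$ to the right side of \eqref{eq:y}, which only replaces $\alpha$ in \eqref{eq:loop} by a larger constant. As $\theta=\mathcal O(\eta)$, we obtain $r=\mathcal O(\eta^{3/2})$. Every term on the right of \eqref{eq:descent} is now $\mathcal O(\eta)=\mathcal O(T^{-1/2})$.\hfill$\blacksquare$

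\end{document}
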